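# Recommending Items from a Popularity Ranking: Algorithms and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Becchetti, Colesanti, Marchetti-Spaccamela and Vitaletti proposed a recommender for passive smart tags that learns the popularity ranking of $n$ items and suggests the $T$ most popular unvisited ones. In their model, a user selects items independently and visits them in popularity-weighted order. We ask whether the ranking is enough, and whether its top is the right part to recommend. We consider one cluster of items with an exactly known ranking, and we compare hit ratios, in the worst case over the weights, with the best algorithm that knows the weights.

Both answers are negative. For the worst list length, recommending the top loses a factor $n^{1/3+o(1)}$. A static rule that recommends items close in rank to the current one loses only $O(1+\ln(n/T))$. For every $T<n$, this is optimal up to a constant among algorithms that know only the ranking. For $T=1$ we determine the leading constants: the top rule loses $(\frac1{2e}+o(1))\ln n$, and the best randomized rank-based algorithm loses $(\frac5{14e}+o(1))\ln n$.

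**Keywords** Decentralized recommendations; Popularity; Ordinal algorithms; Successive sampling

## 1 Introduction

Passive devices such as RFID tags make it possible to recommend items without a server. A tag holds a short summary of past visits, and the user's phone turns this summary into a list of suggestions. Since tags have little memory, it matters which statistics are worth keeping.

Becchetti et al. [1] studied this scenario under a model with two ingredients. A user selects each item with a probability proportional to its popularity, and tends to visit the more popular of the selected items first. After each visit she receives a list, which is a *hit* if she later visits one of its items. The design in [1] rests on the premise that only the relative order of the popularities is needed. Accordingly, the analysis there shows that the tags learn this order, and the algorithm recommends the best ranked unvisited items.

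In this paper we examine the premise. If a user wanted a best seller, she would probably have picked it up early, so its absence from a long session is evidence that she does not want it. The most promising item therefore moves down the ranking as the session goes on, at a pace that depends on the numerical weights. Meanwhile, the top of the ranking fills with items that the user has passed over. We ask how much this costs, and how much of the cost can be avoided with the ranking alone.

**Results of the paper**

We work within one cluster of the model of [1] and assume that the ranking is known exactly. An algorithm is *ordinal* if it uses only the ranking and the current session. Its *loss* is the worst ratio, over all weights, between the optimal hit ratio for those weights and its own. Let $N=n/T$.

- The rule of [1] has loss $\min\{T,\sqrt N\}$, up to logarithmic factors (Theorem 2). The maximum over $T$ is $n^{1/3+o(1)}$.
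- The best loss of an ordinal algorithm is $\Theta(1+\ln N)$ for all $1\le T<n$ (Theorems 1 and 4). It is attained by cutting the ranking into *shelves* of $T+1$ items and recommending the rest of the current shelf.
- For $T=1$, the rule of [1] has loss $(\frac1{2e}+o(1))\ln n$, while the best randomized ordinal algorithm has loss $(\frac5{14e}+o(1))\ln n$ (Theorems 3 and 4).
- For Zipf weights $i^{-\alpha}$, the rule of [1] is within a constant factor of optimal for each fixed $\alpha\ge1$. For fixed $\alpha,\gamma\in(0,1)$ and $T=\lceil n^\gamma\rceil$, shelves beat it by a polynomial factor (Theorem 5). The synthetic experiments of [1] use the boundary exponent $\alpha=1$.

**Related work.** The closest work is by Cañamares and Castells [3, 4], who study when ranking by popularity is optimal. They observe that a recommender should rank items by their probability of relevance *given that the user has not yet discovered them*. Our starting point, equation (2), is a time-dependent instance of their observation. To our knowledge, the worst-case size of the effect and the best use of a ranking have not been determined for this model.

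Kumar et al. [10] and Kleinberg and Sandler [9] compare recommenders with a benchmark that knows the underlying probabilities. There the difficulty is to infer preferences from few samples, and the order of visits plays no role. Ji et al. [8] report that less active users follow popular items more closely. Oh et al. [11] match the popularity of recommendations to a user's personal taste for popularity. Shelves have a similar flavor, although our guarantee does not rely on such a taste.

Our loss is an analogue of the distortion of Procaccia and Rosenschein [12]. Gravin, Sun and Tang [7] compare ordinal and cardinal online algorithms when the arrival order is independent of the values, whereas here the values generate the order. We borrow two tools. Exponential clocks are a standard representation of successive sampling [6]. The bound $we^{-wt}\le1/(et)$ was used by Bishop and Bloomfield [2] for software faults that survive testing.

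## 2 Models, terminology and notation

We consider one user and one cluster, with items $[n]=\{1,\dots,n\}$ named by their rank. The weights satisfy $1\ge w_1\ge\dots\ge w_n>0$. Our $w_i$ is the product $p_{kj}w_i$ of [1].

*i) Item selection.* The user selects a set $S$ that contains each $i$ independently with probability $w_i$.

*ii) Order of visit.* She visits every item of $S$ once. The next item is drawn among the unvisited items of $S$ with probability proportional to its weight. This is the weighted visit model of [1], normalized so that the probabilities sum to one.

*iii) Performance.* Fix $1\le T<n$ and let $N=n/T$. At each visit, an algorithm maps the *history*, that is, the sequence of items visited so far, to a possibly random list of at most $T$ items. Listing a visited item is allowed but useless. As in [1], lists do not influence the user.

Let $H_A(w)$ be the expected number of hits of algorithm $A$ in a session. Its long-run hit ratio is $H_A(w)/\sum_iw_i$. Let $\mathrm{OPT}(w)=\max_AH_A(w)$. The maximizing algorithm depends on $w$ and can be taken deterministic. An ordinal algorithm is one chosen knowing only $n$ and $T$, and its loss is
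$$\rho(A)=\sup_w\ \mathrm{OPT}(w)/H_A(w).$$

**Clocks.** Give the items independent times $\tau_i$, with $\mathbf P[\tau_i=\infty]=1-w_i$ and density $w_i^2e^{-w_it}$ on $(0,\infty)$. Visiting the items with finite times in increasing order reproduces i) and ii). Algorithms do not see these times.

Item $i$ is *pending* at time $t$ if $t<\tau_i<\infty$, which has probability $w_ie^{-w_it}$. We write $r\prec i$ for the event $\tau_r<\tau_i<\infty$. Integrating gives, as in [1, Lemma 4],
$$\mathbf P[r\prec i]=w_r^2\,\frac{w_i}{w_r+w_i}.\tag{1}$$

Given all visits and their times up to $t$, the unvisited items are pending independently, with probabilities $g(w_i,t)$, where
$$g(w,t)=\frac{we^{-wt}}{1-w+we^{-wt}}\le w.\tag{2}$$
The conditional hit probability of a list is thus $1-\prod(1-g(w_i,t))$, with the product over its unvisited items. We obtain $H_A$ by integrating the probability of a hit given $\tau_r=t$ against $w_r^2e^{-w_rt}\,dt$ and summing over $r$.

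For $w\le1/2$ we have $g(w,t)\le(w+2w^2)e^{-wt}\le2we^{-wt}$, and hence
$$g(w,t)\le h(t):=\min\Big\{\frac1t,\ \frac1{et}+\frac2{t^2}\Big\}\qquad(w\le1/2).\tag{3}$$
We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. For $w,s>0$ and $c\ge1$ we will use
$$\int_s^\infty\frac{e^{-wt}}t\,dt\le1+\ln^+\frac1{ws},\qquad\int_0^\infty\min\{1,ce^{-wt}\}\,dt=\frac{1+\ln c}w.\tag{4}$$

## 3 Recommendation algorithms

We consider three ordinal algorithms.

**Most popular items.** Algorithm *top* lists the $T$ best ranked unvisited items, or all unvisited items if fewer remain. This is the algorithm of [1] once its estimated ranking is correct.

**Shelves.** Algorithm *shelf* cuts the ranking into consecutive blocks of $T+1$ items, the last of which may be shorter. At a visit to $r$, it lists the other items in the block of $r$.

**A mixed strategy for $T=1$.** Algorithm *mix* starts as *top* and gradually shifts to a neighbor of the current item. Let $\eta=(1+\ln n)^{-1/2}$ and
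$$\theta(s)=\max\Big\{1-\frac{8s}5,\ \frac9{10}-\frac{7s}5,\ 0\Big\}\qquad(s\ge0).$$

```
MIX(r, k)    {the k-th visit of the session is to item r}
1: with probability η + (1 − η) θ(log_n k):
2:     recommend the best ranked unvisited item
3: otherwise:
4:     recommend item r − 1 (nothing if r = 1)
```
**Fig. 1** The mixed strategy.

**Memory requirements.** Once the ranking is known, *shelf* needs $T$ identifiers on each tag and no history on the reader. Algorithm *mix* needs only the information used by *top*.

**Remarks.** The centralized benchmark of [1] uses the similarity $\mathrm{Freq}(ij)/(\mathrm{Freq}(i)\,\mathrm{Freq}(j)^\lambda)$ of Deshpande and Karypis [5]. For a large population of identical users, this becomes proportional to $w_j^{1-\lambda}$. So for $\lambda<1$, and without truncation or normalization, that benchmark also reduces to *top*.

## 4 Prediction from a ranking

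We first fix some notation. Let $B=[T+1]$ be the first shelf and let $v=\min\{w_{T+1},1/T\}$. Define
$$\Phi_1=Tv\sum_{r\in B}w_r,\qquad\Phi_2=\sum_{r\notin B}w_r\min\{1,Tw_r\},$$
$$\Phi=\Phi_1+\Phi_2=\sum_rTw_r\min\{w_r,v\},\qquad\Psi=\sum_rTw_r^2\int_0^\infty e^{-w_rt}\min\{v,1/t\}\,dt.$$

### 4.1 Lists of any length

**Theorem 1** *For all $1\le T<n$, $\rho(\mathit{shelf})\le57+24\ln N$.*

**Proof of Theorem 1.** We compare both $H_{shelf}$ and OPT with $\Phi$.

**Lemma 1** *$H_{shelf}\ge\Phi/8$, and $H_{top}\ge\mathbf E(|S\cap B|-1)^+\ge\Phi_1/4$.*

*Proof* If $X$ items of a shelf are selected, *shelf* scores exactly $(X-1)^+$ hits there, and $(X-1)^+\ge\frac12X\mathbf 1[X\ge2]$. For a full shelf $B'$ with smallest weight $z$, the expectation is at least
$$\frac12\sum_{r\in B'}w_r\big(1-(1-z)^T\big)\ge\frac14\min\{1,Tz\}\sum_{r\in B'}w_r.$$
For $B'=B$ the right side is $\Phi_1/4$. For every full shelf, it is also at least a quarter of the contribution of the next shelf to $\Phi_2$. Hence $H_{shelf}\ge\max\{\Phi_1,\Phi_2\}/4$. The second claim follows because, at a visit in $B$, *top* lists every unvisited item of $B$. ∎

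**Lemma 2** *$\Psi\le(3+\ln N)\Phi$.*

*Proof* If $w_r\ge v$, the $r$-th term of $\Psi$ is at most $Tw_rv$, which is the $r$-th term of $\Phi$. If $w_r<v$, then by (4) it is at most
$$Tw_r^2\Big(2+\ln\frac v{w_r}\Big)\le Tw_r^2\Big(2+\frac{\ln N}2\Big)+\frac{Tv^2}{2N}.\tag{5}$$
Here we used $\ln x\le x$ with $x=v^2/(Nw_r^2)$. The last terms sum to at most $T^2v^2/2\le\Phi_1/2$. ∎

Now consider any algorithm. A hit occurs at a visit to some $r$, through a listed pending item $i$. We bound the expected number of hits of five kinds, which cover all cases.

i) $r,i\in B$. There are at most $(|S\cap B|-1)^+$ such hits, so they contribute at most $H_{shelf}$.

ii) $r\notin B$, $i\in B$. By (1), these contribute at most $\sum_{r\notin B}\min\{w_r,(T+1)w_r^2\}\le2\Phi_2$.

iii) $r\in B$, $i\notin B$. By (2), the conditional probability of such a hit is at most $Tv$. These contribute at most $\Phi_1$.

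iv) $r,i\notin B$ and $w_i>1/2$. Some item of weight above $1/2$ is pending at $t$ with probability at most $\min\{1,ne^{-t/2}\}$. By (4), item $r$ contributes at most $\min\{w_r,2w_r^2(1+\ln n)\}$. Since $1+\ln n\le T(1+\ln N)$, the total is at most $2(1+\ln N)\Phi_2$.

v) $r,i\notin B$ and $w_i\le1/2$. By (2) and (3), the conditional probability is at most $T\min\{v,1/t\}$. These contribute at most $\Psi$.

Thus $\mathrm{OPT}\le H_{shelf}+(7+3\ln N)\Phi$, and Lemma 1 completes the proof of Theorem 1. ∎

The most popular items can do much worse.

**Theorem 2** *Let $M=\min\{T,\sqrt N\}$. There are absolute constants $c,C>0$ such that, for all $1\le T<n$,*
$$\frac{cM}{\ln(2M)}\le\rho(\mathit{top})\le CM(1+\ln N).$$

**Proof of Theorem 2.** We begin with an exchange argument, which we will use again later.

**Lemma 3** *At a visit at time $t$, given all visits and their times so far, the hit probability of any list exceeds that of top by at most $T\min\{w_{T+1},h(t)\}$. In particular, $\mathrm{OPT}\le H_{top}+\Psi$.*

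*Proof* We may assume that the list contains no visited item. Pair each of its items $i$ that *top* omits with a distinct item $i'$ listed only by *top*. Then $i>T$ and $w_{i'}\ge w_i$.

If $w_i\le1/2$, then $g(w_i,t)\le h(t)$. Suppose $w_i>1/2$. The log-odds of $g$, namely $\ln\frac w{1-w}-wt$, are convex in $w$ on $[1/2,1)$, and $g(1,t)=1$. Therefore $g(w_i,t)\le\max\{g(1/2,t),g(w_{i'},t)\}$. In both cases, (2) and (3) give
$$g(w_i,t)-g(w_{i'},t)\le\min\{w_{T+1},h(t)\}.$$
Replacing $i$ by $i'$ lowers the hit probability by at most this amount, and there are at most $T$ replacements. The excess is also at most 1, hence at most $T\min\{v,1/t\}$. This gives the second claim. ∎

*Upper bound.* Write $H=H_{top}$. By Lemmas 1–3, it suffices to show that $\Phi_2=O(MH)$. Let $R=\sum_{r\notin B}w_r^2$. Then $\Phi_2\le TR$, and $\Phi_2\le\sqrt{nR}$ by Cauchy–Schwarz.

The list of *top* contains every unvisited item of $[T]$. Using item 1 alone, (1) gives $H\ge R/2$, so $\Phi_2\le2TH$.

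Next let $x=\sum_{i\le T}w_i$. Lemma 1 gives $x\le H+1$. For $r\notin B$, let $X$ count the $i\le T$ with $r\prec i$. Then $\mathbf EX\ge Tw_r^2/2$. Moreover $\mathbf EX^2\le(1+x)\mathbf EX$, because $\mathbf P[r\prec i,\ r\prec j]\le w_j\mathbf P[r\prec i]$ for $j\ne i$. Hence
$$\mathbf P[X>0]\ge\frac{(\mathbf EX)^2}{\mathbf EX^2}\ge\frac{Tw_r^2}{2(H+2)}.$$
Summing over $r$ gives $TR\le2H(H+2)$. If $H\le1$, then $\Phi_2\le6H$. Otherwise $\Phi_2\le\sqrt{N\cdot TR}\le\sqrt{6N}\,H$.

*Lower bound.* If $N<4$, the claim follows from $\rho\ge1$. Otherwise give the first $4T$ items (the head) weight $u=M/(2T)\le1/2$, and give the others (the tail) weight $\epsilon=u/\sqrt N$. Since $T\epsilon\le1$, we have $\Phi\ge nT\epsilon^2=M^2/4$. So $\mathrm{OPT}\ge M^2/32$ by Lemma 1.

The expected number of head visits is $2M$. By (4), the expected number of tail visits at which a head item is pending is at most
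$$n\epsilon^2\int_0^\infty\min\{1,2Me^{-ut}\}\,dt=\frac M2(1+\ln2M).$$
Every other hit of *top* occurs at a tail visit, through a tail item. This requires more than $3T$ head items to be selected. That event is independent of the tail clocks and has probability at most $e^{-T/2}$ by Hoeffding's inequality. By (2), these hits contribute at most $e^{-T/2}\,n\epsilon\cdot T\epsilon\le T^2e^{-T/2}/4<1$. Thus $H_{top}=O(M\ln2M)$, which completes the proof of Theorem 2. ∎

### 4.2 A single recommendation

**Theorem 3** *For $T=1$ and $n\to\infty$,*
$$\rho(\mathit{top})\le\frac{\ln n}{2e}+O(1),\qquad\rho(\mathit{mix})\le\Big(\frac5{14e}+o(1)\Big)\ln n.$$

**Proof of Theorem 3.** All estimates below are uniform in $w$. Set
$$\ell=\ln n,\qquad Q=\sum_{r\ge2}w_r^2,\qquad t_0=\frac1Q+\frac1{w_2}\ge1.$$
For $r\ge2$, let $D_r=\ln^+(1/(w_rt_0))$, so that $D_r\le\ln(w_2/w_r)$. By (1),
$$H_{top}\ge\mathbf P[1\prec2]+\sum_{r\ge2}\mathbf P[r\prec1]\ge\frac{w_1w_2+Q}2.\tag{6}$$

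**Lemma 4** *$\mathrm{OPT}\le15H_{top}+\frac1e\sum_{r\ge2}w_r^2D_r$.*

*Proof* Take a deterministic optimal algorithm. By (2), visits to item 1 contribute at most $w_1w_2$. For $r\ge2$, each of the histories $(r)$ and $(1,r)$ determines a fixed recommendation. By (1), these histories contribute at most $2Q$ in total.

Every remaining visit is preceded by a visit to an item other than 1. Given $\tau_r=t$, this has probability at most $\min\{1,Qt\}$. By Lemma 3, the excess over *top* at these visits is at most
$$\sum_{r\ge2}w_r^2\int_0^\infty e^{-w_rt}\min\{1,Qt\}\min\{w_2,h(t)\}\,dt.$$
The integrand is at most $\min\{w_2,Q\}\le2/t_0$, so the integral over $(0,t_0)$ is at most 2. By (3) and (4), the rest is at most $D_r/e+3$. Hence $\mathrm{OPT}\le H_{top}+w_1w_2+7Q+\frac1e\sum w_r^2D_r$, and (6) gives the claim. ∎

To bound the loss of *top*, let $p_r=w_1/(w_1+w_r)$. We have
$$(1-p_r)D_r\le\frac{w_r}{w_2}\ln\frac{w_2}{w_r}\le1,\qquad D_r\le\frac\ell2+\frac{w_2^2}{2nw_r^2}.$$
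By (6), it follows that $\sum w_r^2D_r\le\frac\ell2\sum w_r^2p_r+\frac32Q\le(\frac\ell2+3)H_{top}$. With Lemma 4, this proves the first claim.

We turn to *mix*. Call $r\ge2$ *good* if all of the following hold:
$$\text{(a) }w_r^2\ge\frac Q{n\ell},\qquad\text{(b) }\sum_{i\ge r}w_i^2\ge\frac Q\ell,\qquad\text{(c) }w_rt_0\le\ell^{-3},\qquad\text{(d) }w_{r-1}\le2w_r.$$

**Lemma 5** *The items that are not good contribute $O(Q\ln\ell)$ to $\sum_{r\ge2}w_r^2D_r$.*

*Proof* We have $D_r\le\frac12\ln(Q/w_r^2)$, and $x\ln(Q/x)$ increases on $(0,Q/e)$. So the items violating (a) contribute at most $n\cdot\frac Q{2n\ell}\ln(n\ell)\le Q$. All other items have $D_r\le\ell$.

The items violating (b) form a final segment of the ranking with $\sum w_r^2<Q/\ell$, so they add at most $Q$. Those violating (c) have $D_r\le3\ln\ell$. Along the items violating (d), the weights at least halve at each step. Since $w_r^2D_r\le w_rw_2$, these add at most $2w_2^2\le2Q$. ∎

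Let $H_0$ be the expected number of hits of *mix* with $\eta$ replaced by 0, so that $H_{mix}=\eta H_{top}+(1-\eta)H_0$. Put $a=\log_n(Qt_0)\ge0$ and $b_r=\log_n(Q/w_r)$.

**Lemma 6** *The visit to a good item $r$ contributes to $H_0$ at least*
$$w_r^2\Big(\theta(a)+\frac{1-\theta(b_r)}2-O\Big(\frac{\ln\ell}\ell\Big)\Big).$$

*Proof* Let $k$ be the position of this visit in the session. We count the hits of lines 2 and 4 of Figure 1 separately.

Line 2 scores whenever $r\prec1$. By (1) and (c), this event has probability at least $w_r^2(1-\ell^{-3})$. Given it, $\tau_r$ is exponential with rate $w_1+w_r$, so
$$\mathbf E[k\mid r\prec1]\le1+\frac Q{w_1+w_r}\le n^a.$$
The function $k\mapsto\theta(\log_nk)$ is convex and nonincreasing. By Jensen's inequality, line 2 is executed with conditional probability at least $\theta(a)$.

Let $s=1/(\ell w_r)$. Line 4 scores on the event $E=\{s<\tau_r<\tau_{r-1}<\infty\}$. By (d),
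$$\mathbf P[E]=\mathbf P[r\prec r-1]\,e^{-(w_r+w_{r-1})s}\ge\tfrac12w_r^2e^{-3/\ell}.$$
On $E$ we have $k\ge Z:=1+|\{i>r:\tau_i\le s\}|$, and $Z$ is independent of $E$. Since $w_is\le1$ for $i\ge r$, conditions (b) and (c) give
$$\mu:=\mathbf EZ\ge\frac s2\sum_{i\ge r}w_i^2\ge\frac Q{2\ell^2w_r}\ge\frac\ell2.$$
The variance of $Z$ is at most $\mu$, so $Z\ge\mu/2$ with probability at least $1-8/\ell$. In that case $\log_nk\ge b_r-\log_n(4\ell^2)$. As $\theta$ is nonincreasing and Lipschitz, given $E$ line 4 is executed with probability at least $1-\theta(b_r)-O(\ln\ell/\ell)$. ∎

The function $\theta$ was chosen to satisfy the following inequality.

**Lemma 7** *If $a,b,\delta\ge0$ and $2b-a\le1+\delta$, then*
$$\theta(a)+\frac{1-\theta(b)}2\ge\frac{14}5(b-a)-\frac75\delta.$$

*Proof* The function $\frac{14}5b+\frac12\theta(b)$ is increasing, with slope at most $14/5$. So it suffices to treat $\delta=0$ and $b=(1+a)/2$. Then $\theta(b)=(\frac15-\frac{7a}{10})^+$, and the claim reads
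$$\theta(a)-\Big(\frac9{10}-\frac{7a}5\Big)\ge\Big(\frac1{10}-\frac{7a}{20}\Big)^+.$$
By the definition of $\theta$, the left side is at least $(\frac1{10}-\frac a5)^+$. ∎

For a good item, (c) gives $b_r-a=D_r/\ell>0$, and (a) gives
$$2b_r-a=\log_n\frac Q{w_r^2t_0}\le1+\frac{\ln\ell}\ell.$$
Lemmas 5–7 therefore yield $\sum_{r\ge2}w_r^2D_r\le\frac{5\ell}{14}H_0+O(Q\ln\ell)$. By Lemma 4 and (6),
$$\mathrm{OPT}\le\frac{5\ell}{14e}H_0+O(\ln\ell)H_{top}\le\frac{5\ell}{14e(1-\eta)}H_{mix}$$
for large $n$, because $\ln\ell=o(\eta\ell)$. This completes the proof of Theorem 3. ∎

### 4.3 Tightness

We now show that Theorem 1 has the best possible order and that Theorem 3 has the best possible constants.

**Theorem 4** *The following hold as $N\to\infty$.*

*i) Uniformly in $T$, every randomized ordinal algorithm has loss at least $(\frac1{3e}-o(1))\ln N$.*

*ii) For $T=1$, $\rho(\mathit{top})\ge(\frac1{2e}-o(1))\ln n$.*

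*iii) For $T=1$, every randomized ordinal algorithm has loss at least $(\frac5{14e}-o(1))\ln n$.*

Since every loss is at least 1, part i) gives $\Omega(1+\ln N)$ for all $T<n$.

**Proof of Theorem 4.** We hide, at a random place in the ranking, a short ladder of items with weights at all scales. Set
$$\ell=\ln N,\qquad J=\lceil\ell^2\rceil,\qquad m=(J^2+J)T,\qquad u=\frac1{T\ell^7}.$$
Then $m=o(n)$ and $mu=O(\ell^{-3})$. For a parameter $\epsilon$, put $\Lambda=(n-m)\epsilon^2$ and $L=\ln(u/\epsilon)$. We only use values with
$$\Lambda\ge u,\qquad\epsilon\le uN^{-1/5}.\tag{7}$$
These satisfy $\ell/5\le L\le\ell/2$.

For $U\in[J^2]$, define $w^U$ as follows.

- The first $UT$ items, the *head*, have weight $u$.
- The next $J$ groups of $T$ items form the *ladder*. Group $j$ has weight $ue^{-jL/J}$.
- All other items have weight $\epsilon$.

We call $[m]$ the *front* and its complement the *back*. Back items have weight $\epsilon$ for every $U$.

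**Lemma 8** *Uniformly in $U$, $\mathrm{OPT}(w^U)\ge(1-o(1))\,T\Lambda L/e$.*

*Proof* At the $k$-th visit to the back, list the ladder group whose weight $z$ is closest in ratio to $\Lambda/k$.

Suppose a given back item is visited at time $t\in[\ell/u,\,1/(\ell\epsilon)]$. Then $k-1$ is binomial with mean $(1-o(1))\Lambda t$, and $\Lambda t\ge\ell$. By Chebyshev's inequality, $k=(1+o(1))\Lambda t$ with probability $1-o(1)$, uniformly in $t$. Since $1/t$ lies in the range of the ladder and $e^{L/J}\to1$, we then have $z=(1+o(1))/t$.

The ladder clocks are independent of $k$, and $Tz\le Tu\to0$. So for such $k$ the hit probability is
$$1-(1-ze^{-zt})^T=(1-o(1))\frac T{et}.$$
Integrating against $\Lambda e^{-\epsilon t}\,dt$ over the interval gives $(1-o(1))T\Lambda(L-2\ln\ell)/e$. ∎

Let $t_k$ be the time of the $k$-th back visit, with $t_k=\infty$ if there is none. Put $\phi_k(z)=\mathbf E[ze^{-zt_k}]/\Lambda$. Then
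$$\sum_k\phi_k(z)=\int_0^\infty ze^{-(z+\epsilon)t}\,dt=\frac z{z+\epsilon}.\tag{8}$$

**Lemma 9** *For every ordinal algorithm $A$ there are numbers $\beta_k\in[0,1]$, not depending on $\epsilon$, such that for uniformly random $U$,*
$$\frac{\mathbf E_UH_A(w^U)}{T\Lambda}\le\sum_k\big(\beta_k\phi_k(u)+(1-\beta_k)\phi_k(\epsilon)\big)+o(1).$$
*For top, we can take $\beta_k=1$.*

*Proof* By (2) and (3), every conditional hit probability at time $t$ is at most $T\min\{u,1/t\}$. By (4),
$$K:=\mathbf E\sum_kT\min\{u,1/t_k\}\le T\Lambda(2+L).$$
Front visits contribute at most $mu\cdot Tu$. Back visits preceded by a front visit contribute at most $muK$. Both quantities are $o(T\Lambda)$.

For the remaining visits, order the back items by their clocks, breaking ties at infinity at random. The resulting permutation is uniform and independent of $(t_k)$. Let $X_k$ be the list that $A$ produces when the history is the first $k$ entries of this permutation. The law of $X_k$ does not depend on $\epsilon$, and $X_k,t_k,U$ are independent. By (2), the remaining visits contribute at most
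$$\frac1{1-u}\sum_{k\le n-m}\mathbf E\sum_{i\in X_k}w_i^Ue^{-w_i^Ut_k}.$$

A fixed item lies in the ladder with probability at most $1/J$. So ladder items contribute $O(K/J)=o(T\Lambda)$. Let $T\beta_k$ be the expected number of head items in $X_k$, and set $\beta_k=1$ for $k>n-m$. The listed items outside the head and the ladder have weight $\epsilon$, and their expected number is at most $T(1-\beta_k)$. By (8), the factor $1/(1-u)$ adds only $o(T\Lambda)$. Finally, for *top* we have $X_k=[T]$, which lies in the head. ∎

Averaging $\mathrm{OPT}(w^U)\le\rho(A)H_A(w^U)$ over $U$ gives
$$\frac{(1-o(1))L}{e\,\rho(A)}\le\sum_k\big(\beta_k\phi_k(u)+(1-\beta_k)\phi_k(\epsilon)\big)+o(1).\tag{9}$$
Choose $\epsilon$ so that $\Lambda=u$. Then (7) holds and $L\sim\ell/2$. By (8), the sum in (9) is at most $3/2$ in general and at most 1 for *top*. This proves i) and ii).

For iii), let $T=1$ and suppose that $\rho(A_n)\le c\ell/e$ for infinitely many $n$. The functions $x\mapsto\beta_{\lceil x\sqrt n\rceil}$ take values in $[0,1]$. Along a subsequence, they converge weak-$*$ in $L^\infty(0,\infty)$ to some $\beta(x)\in[0,1]$. Put
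$$I=\int_0^\infty\beta(x)e^{-x}\,dx.$$
We use two families of instances that call for opposite choices after about $\sqrt n$ visits.

*Short sessions.* Fix $y>0$ and take $\epsilon=y/\sqrt n$. Then $\Lambda\to y^2$, (7) holds, and $L\sim\ell/2$. For fixed $s$, the number of back visits by time $s/\epsilon$, divided by $\sqrt n$, tends to $y(1-e^{-s})$ in probability. So for $k=\lceil x\sqrt n\rceil$ we have $e^{-\epsilon t_k}\to(1-x/y)^+$ in probability, and
$$\sqrt n\,\phi_{\lceil x\sqrt n\rceil}(\epsilon)\to\frac{(1-x/y)^+}y.$$
By (8), both sides have integral $1/2$, so the convergence holds in $L^1$ by Scheffé's lemma. Bounding $\sum\beta_k\phi_k(u)$ by 1 in (9), we obtain
$$\frac1{2c}\le1+\int_0^\infty(1-\beta(x))\frac{(1-x/y)^+}y\,dx.$$
This holds for every $y>0$. We average it against the probability density $y^2e^{-y}/2$. Since $\int_x^\infty(y-x)e^{-y}\,dy=e^{-x}$, the result is
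$$\frac1{2c}\le1+\frac{1-I}2.\tag{10}$$

*Long sessions.* Take $\epsilon$ with $\Lambda=u\sqrt n$. Then (7) holds and $L\sim\ell/4$. The number of back visits by time $s/u$, divided by $\sqrt n$, tends to $s$ in probability. Hence $\sqrt n\,\phi_{\lceil x\sqrt n\rceil}(u)\to e^{-x}$, and by (8) the convergence again holds in $L^1$. Bounding $\sum(1-\beta_k)\phi_k(\epsilon)$ by $1/2$ in (9), we obtain
$$\frac1{4c}\le I+\frac12.\tag{11}$$

Adding twice (10) to (11) gives $\frac5{4c}\le\frac72$, that is, $c\ge5/14$. This completes the proof of Theorem 4. ∎

## 5 Analysis under Zipf's law

The experiments of [1] model popularity by a Zipf law with exponent 1. This is the smallest positive exponent at which *top* stays within a constant factor of optimal for all list lengths.

**Theorem 5** *Let $w_i=i^{-\alpha}$, with $\alpha>0$ fixed.*

*i) If $\alpha\ge1$, then $\mathrm{OPT}\le C_\alpha H_{top}$ for all $1\le T<n$, where $C_\alpha$ depends only on $\alpha$.*

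*ii) If $\alpha<1$ and $T=\lceil n^\gamma\rceil$ with $\gamma\in(0,1)$ fixed, then $H_{shelf}\ge n^\kappa H_{top}$ for some $\kappa>0$ and all large $n$. If also $\gamma>\alpha$, the hit ratio of shelf tends to 1 and that of top tends to 0.*

*Proof* i) Here $v=(T+1)^{-\alpha}$. Bounding the terms of $\Psi$ by the left side of (5),
$$\Psi\le\Phi_1+\sum_{r>T+1}Tr^{-2\alpha}\Big(2+\alpha\ln\frac r{T+1}\Big)=\Phi_1+O(T^{2-2\alpha}).$$
We have $\Phi_1\le4H_{top}$ and $H_{top}\ge\mathbf P[1\prec2]\ge2^{-\alpha-1}$. The claim follows from Lemma 3.

ii) The expected size of $S\cap[2T]$ is $o(T)$. By Hoeffding's inequality, this size is at most $T$ with probability $1-e^{-\Omega(T)}$, and then all lists of *top* lie in $[2T]$. Let $t^*=3(2T)^\alpha\ln n$. With probability at least $1-2Tn^{-3}$, no item of $[2T]$ is pending at $t^*$. When both events occur, *top* scores only before $t^*$. Hence
$$H_{top}\le O(1)+\sum_rw_r\min\{1,t^*w_r\}.$$

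For large $n$ we have $v=1/T$, so $\Phi=\sum_rw_r\min\{1,Tw_r\}$. Let $k=\min\{n,\lfloor T^{1/\alpha}\rfloor\}$ and $j=\lceil\sqrt{kT}\rceil$. Then $\Phi\ge k^{1-\alpha}$ and $k/T\ge n^{\Omega(1)}$. The terms with $r\le j$ sum to $O(j^{1-\alpha})\le n^{-\Omega(1)}\Phi$. For $r>j$,
$$\frac{\min\{1,t^*w_r\}}{\min\{1,Tw_r\}}\le\max\Big\{t^*w_j,\frac{t^*}T\Big\}\le n^{-\Omega(1)}.$$
So $H_{top}\le n^{-\Omega(1)}\Phi$, and Lemma 1 gives the first claim.

Finally, *shelf* misses at most once on each shelf, that is, $O(n^{1-\gamma})$ times in a session. The expected number of visits is at least $n^{1-\alpha}$. If $\gamma>\alpha$, its hit ratio therefore tends to 1. That of *top* tends to 0 by the first claim. ∎

## 6 Discussion

In the weighted visit model, learning the ranking does not settle what to recommend. The polynomial loss of the most popular items can be removed with no further information. A logarithmic loss remains for every algorithm that keeps only the ranking, which gives a reason to use the numerical counters that the tags of [1] already store.

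Our results concern the hit ratio of [1], under which one pending item can produce hits at several visits. They assume an exact ranking and users who do not react to recommendations. The logarithmic bounds are asymptotic, and they do not predict a large gap for the 100 items used in the experiments of [1]. We have not tested the algorithms on real data.

Some questions remain. The bounds of Theorem 2 differ by logarithmic factors, and we do not know the best leading constant for $T>1$. It would also be useful to know how few bits of numerical information a tag needs in order to bring the loss down to a constant.

## References

1. L. Becchetti, U. Colesanti, A. Marchetti-Spaccamela, and A. Vitaletti. Recommending items in pervasive scenarios: models and experimental analysis. *Knowl. Inf. Syst.*, 28(3), 2011.
2. P. Bishop and R. Bloomfield. A conservative theory for long-term reliability-growth prediction. *IEEE Trans. Reliability*, 45(4), 1996.
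3. R. Cañamares and P. Castells. On the optimal non-personalized recommendation: from the PRP to the discovery false negative principle. In *ATIR Workshop at SIGIR*, 2017.
4. R. Cañamares and P. Castells. Should I follow the crowd? A probabilistic analysis of the effectiveness of popularity in recommender systems. In *SIGIR*, 2018.
5. M. Deshpande and G. Karypis. Item-based top-N recommendation algorithms. *ACM Trans. Inf. Syst.*, 22(1):143–177, 2004.
6. L. Gordon. Successive sampling in large finite populations. *Ann. Statist.*, 11(2), 1983.
7. N. Gravin, E. Sun, and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418, 2022.
8. Y. Ji, A. Sun, J. Zhang, and C. Li. A re-visit of the popularity baseline in recommender systems. In *SIGIR*, 2020.
9. J. Kleinberg and M. Sandler. Convergent algorithms for collaborative filtering. In *ACM Conference on Electronic Commerce*, pages 1–10, 2003.
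10. R. Kumar, P. Raghavan, S. Rajagopalan, and A. Tomkins. Recommendation systems: a probabilistic analysis. *J. Comput. Syst. Sci.*, 63(1):42–61, 2001.
11. J. Oh, S. Park, H. Yu, M. Song, and S.-T. Park. Novel recommendation based on personal popularity tendency. In *ICDM*, 2011.
12. A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. In *Cooperative Information Agents*, 2006.
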